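# Restarted Conjugate Gradient Projection Methods with Accurate Line Searches Can Be as Slow as Rosen's Method on Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate directions are added to Rosen's gradient projection method in order to remove zigzagging. We show that they can fail to do so for a convex polynomial on a four-dimensional feasible set, with exact or sufficiently accurate line searches. For every integer $r\ge1$ we construct such a polynomial, with a unique minimizer $x^*$, on which Polak-Ribière-Polyak (PRP) type methods satisfy $\|x_k-x^*\|\asymp k^{-1/(2r)}$ from an open set of starting points. The same polynomial and starting points serve for every restart strategy that does not restart at two consecutive iterations, including the strategy of never restarting. Rosen's method with exact line search converges at least at the same order. We prove the same result for the Fletcher-Reeves method with cycles of between $2$ and $N$ steps, using a polynomial that depends on $N$. For convex objectives with locally Lipschitz gradient, the construction gives $f(x_k)-f(x^*)\asymp k^{-1-1/r}$.

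## 1. Introduction

We are concerned with the speed of conjugate gradient methods for the problem

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$

where $f$ is convex and differentiable and the $m\times n$ matrix $A$ has full row rank. Let $P=I-A^T(AA^T)^{-1}A$. Throughout, $g_k=P\nabla f(x_k)$ is the projected gradient.

Rosen's method [1] searches along $-g_k$, and it zigzags in narrow valleys. As a remedy, Dai [2] combined it with Cheng's two-term version [3] of the PRP method [4, 5]:

$$d_k=-g_k+\beta_k^{\rm PRP}\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{2}$$

Global convergence is proved in [2], while the advantage over Rosen's method is supported by experiments. For example, on problem HS49, a convex polynomial with a singular reduced Hessian at the solution, the two methods take 29 and 193 iterations.

If the reduced Hessian at the solution is positive definite, the advantage is classical. Restarting every $n-m$ steps gives $(n-m)$-step quadratic convergence, both for PRP and for the Fletcher-Reeves (FR) method [6]. This was proved by Cohen [7]; see Lenard [8] for inexact line searches. Without restarts the rate may be only linear [9]. Nemirovsky and Yudin [10] showed that, in the worst case, the dependence on the condition number can be as poor as for steepest descent. Das Gupta et al. [11] obtained computer-assisted results of this kind. These lower bounds concern strongly convex functions, on each of which a periodically restarted method still converges at least linearly.

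A singular minimizer is a more severe test, because the valley becomes arbitrarily narrow along a single run. Singularity alone does not force slow convergence. The ellipsoid method converges linearly in fixed dimension. Davis, Drusvyatskiy and Jiang [12] showed that even gradient descent with suitable long steps converges nearly linearly under fourth-order growth; see also [13]. It is therefore natural to ask whether conjugate gradient methods, suitably restarted, converge linearly on every convex polynomial, or at least at a better order than Rosen's method.

We answer both questions negatively for $n-m=4$ and exact or sufficiently accurate line searches. Here $\asymp$ means that the ratio of the two sides stays between positive constants. Let $r\ge1$ be an integer.

1. There is a convex polynomial on which method (2), PRP, PRP+ and several hybrid methods have $\|x_k-x^*\|\asymp k^{-1/(2r)}$ from an open set of starting points. This holds for every choice of restarts with no two consecutive, even a choice made with full knowledge of $f$ (Theorem 6).
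2. For each $N\ge2$ there is such a polynomial for the FR method with cycles of between $2$ and $N$ steps (Theorem 7).
3. On these functions, Rosen's method with exact line search has $\|x_k-x^*\|=O(k^{-1/(2r)})$ from every starting point (Theorem 8).

Each statement also holds for a convex function with locally Lipschitz gradient on which the conjugate gradient iterates have $f(x_k)-f(x^*)\asymp k^{-1-1/r}$. Thus these restarts do not improve the exponent in the $O(1/k)$ bound of steepest descent, even in four dimensions.

The idea of building a function around an orbit that repeats up to a symmetry comes from the counterexamples of Powell [14], Mascarenhas [15] and Y.-H. Dai [16]. Those examples are nonconvex and concern methods without restarts. The convex counterexamples of Bolte and Pauwels [17] concern other algorithms and are not polynomials. We also use Powell's observation [18] that PRP can restart itself. The new ingredients are a stable convex orbit in which the restarted and the unrestarted directions merge again, and a scaling that reproduces this orbit arbitrarily close to the minimizer of one polynomial.

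Section 2 describes the methods, and Section 3 constructs the objective functions. Sections 4 and 5 treat the PRP and FR methods. Section 6 gives the comparison with Rosen's method.

## 2. Algorithm and the Class of Methods

Put $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$, and let $\sigma\ge0$ be a tolerance.

**Algorithm 1** (restarted conjugate gradient projection method).

*Step 0.* Take a feasible $x_0$, and set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take any $x_{k+1}=x_k+\alpha_kd_k$ such that

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{3}$$

*Step 2.* Increase $k$ by one and decide whether to restart. Set $\beta_k=0$ at a restart, and compute $\beta_k$ by the chosen formula otherwise. Let

$$d_k=-g_k+\beta_kd_{k-1}+\Delta_k,\qquad A\Delta_k=0,\quad \|\Delta_k\|\le\sigma(\|g_k\|+\|g_{k-1}\|),\tag{4}$$

and return to Step 1.

Iteration $0$ counts as a restart. A *cycle* consists of the steps from one restart to the next. Exact line search with $\Delta_k=0$ is allowed for every $\sigma$.

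The term $\Delta_k$ accommodates modified directions. For (2) we have $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$, so (3) gives (4) with $\beta_k=\beta_k^{\rm PRP}$ and $\|\Delta_k\|\le\sigma\|g_k-g_{k-1}\|$. In the same way, the modified FR direction of [19] satisfies (4) with $\beta_k=\beta_k^{\rm FR}$.

We say that a method is of *PRP type* if it satisfies the following assumption.

**Assumption A.** At every iteration that is not a restart:

(i) if $|\beta_k^{\rm PRP}|\le\beta_k^{\rm FR}/10$, then $|\beta_k|\le|\beta_k^{\rm PRP}|$;

(ii) if $|\beta_k^{\rm PRP}-\beta_k^{\rm FR}|\le\beta_k^{\rm FR}/10$, then $|\beta_k-\beta_k^{\rm FR}|\le|\beta_k^{\rm PRP}-\beta_k^{\rm FR}|$.

Assumption A holds for each of the following choices of $\beta_k$:

- $\beta_k^{\rm PRP}$ and $\max\{0,\beta_k^{\rm PRP}\}$;
- the truncation of $\beta_k^{\rm PRP}$ to $[0,\beta_k^{\rm FR}]$ or to $[-\beta_k^{\rm FR},\beta_k^{\rm FR}]$ (see [20]);
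- $\beta_k^{\rm FR}$, replaced by $0$ whenever Powell's test $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$ holds [18].

A zero produced by one of these formulas is not counted as a restart. With exact line search, the Hestenes-Stiefel, Liu-Storey, Dai-Liao and Hager-Zhang formulas reduce to $\beta_k^{\rm PRP}$ (see [21]), so they are covered too.

Let $n-m=4$, let $x^*$ be feasible, and let the columns of $Z$ be an orthonormal basis of the null space of $A$. Given $\tilde f:\mathbb R^4\to\mathbb R$, put

$$f(x)=\tilde f(Z^T(x-x^*))+\|Ax-b\|^2.$$

At feasible points $P\nabla f=Z\nabla\tilde f$. Hence Algorithm 1 and Rosen's method for (1) are isometric copies of the corresponding methods for $\tilde f$. From now on we work in $\mathbb R^4$, with $P=I$ and $x^*=0$.

## 3. Construction of the Objective Functions

### 3.1. Valley Functions

Write $x=(y,z)\in\mathbb R^3\times\mathbb R$. We call $H(y,w)$ *admissible of degree $p$* if $p\ge2$ is even and the following hold:

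- $H$ is convex and $C^1$, and it is smooth and positive away from the origin;
- $H(ty,tw)=t^pH(y,w)$ for all real $t$;
- $\partial_wH(y,0)=0$ for all $y$.

**Lemma 2.** *Let $Q:\mathbb R^3\to\mathbb R$ be convex and Lipschitz continuous, and let it be $C^2$ near a compact set $V$. For every $\eta>0$ there is an admissible $H$ with*

$$\|\nabla_yH(\xi,1)-\nabla Q(\xi)\|\le\eta\qquad(\xi\in V).\tag{5}$$

*One may require either that $H$ be a polynomial or that $p=2$.*

*Proof.* For a smooth function $\varphi$, the second derivative of $w^p\varphi(y/w)$ at $(\xi,1)$ in the direction $(s+t\xi,t)$ is

$$s^T\nabla^2\varphi(\xi)s+2(p-1)t\,\nabla\varphi(\xi)^Ts+p(p-1)t^2\varphi(\xi).\tag{6}$$

This is nonnegative for every $p\ge2$ wherever

$$\nabla^2\varphi\succeq\mu I,\qquad \varphi>\|\nabla\varphi\|^2/\mu\tag{7}$$

for some $\mu>0$.

*The polynomial case.* Take $L\ge2$ with $\|\xi\|\le L/2$ on $V$. Mollify $Q$, add a small positive multiple of $\|\xi\|^2$, and approximate the result by a polynomial in the $C^2$ norm on $\{\|\xi\|\le2L\}$. After adding a large constant, we obtain a polynomial $\varphi$ that satisfies (7) on this ball and $\|\nabla\varphi-\nabla Q\|\le\eta/2$ on $V$. For even $p\ge\deg\varphi+2$ define

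$$H(y,w)=w^p\varphi(y/w)+L^{-p}(\|y\|^2+w^2)^{p/2}.\tag{8}$$

The first term is a polynomial divisible by $w^2$, so $\partial_wH(y,0)=0$. On $V\times\{1\}$ the gradient of the second term has norm at most $p2^{-(p-1)/2}$. Thus (5) holds for large $p$.

At points $(\xi,1)$ with $\|\xi\|\le2L$, both terms are positive and have positive semidefinite Hessians. Now let $\|\xi\|\ge2L$. Expression (6) is at least

$$-Cp^2\|\xi\|^{\deg\varphi}(\|s\|^2+t^2),$$

with $C$ independent of $p$. Since $\|s\|^2+t^2\le3\|\xi\|^2(\|s+t\xi\|^2+t^2)$, the corresponding derivative of the second term of (8) is at least

$$\frac p3\Big(\frac{\|\xi\|}{L}\Big)^p\|\xi\|^{-4}(\|s\|^2+t^2).$$

Because $\|\xi\|/L\ge2$, the sum is nonnegative for large $p$, uniformly in $\xi$. The same comparison gives $H(\xi,1)>0$. By homogeneity and continuity, $\nabla^2H\succeq0$ everywhere. Also $H(y,0)=L^{-p}\|y\|^p$, so $H$ is admissible.

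*The case $p=2$.* Take a small $\mu\in(0,1)$ and consider

$$\max\{Q(\xi)+\mu\|\xi\|^2,\ \|\xi\|^2-L\},$$

where $L$ is so large that the first entry is the larger one near $V$. Let $\varphi$ be the mollification of this function by a radial kernel of small support. Then $\nabla^2\varphi\succeq2\mu I$, and $\|\nabla\varphi-\nabla Q\|\le\eta$ on $V$. Outside a ball, $\varphi(\xi)=\|\xi\|^2+c$ for a constant $c$.

Add a constant to $\varphi$ so that $c>0$ and (7) holds on that ball. The function $H=w^2\varphi(y/w)$ equals $\|y\|^2+cw^2$ when $|w|/\|y\|$ is small, so it extends smoothly to $w=0$, $y\ne0$. With $H(0)=0$ it is $C^1$, and it is convex by (6). Hence it is admissible. □

Fix an integer $r\ge1$. For $H$ admissible of degree $p$, define

$$\ell=2r+1,\qquad q=\ell(p-1)+1,\qquad f(y,z)=H(y,z^\ell)+\frac{z^q}{q}.\tag{9}$$

Note that $q$ is even. We call $f$ a *valley function*. It is of the *first kind* if $H$ is a polynomial, in which case $f$ is a polynomial. It is of the *second kind* if $p=2$, in which case $q=2r+2$.

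**Lemma 3.** *A valley function is convex, has a locally Lipschitz gradient and bounded level sets, and has the unique minimizer $0$. For $z>0$,*

$$z^{1-q}\nabla f(z^\ell\xi,z)=\big(\nabla_yH(\xi,1),\ 1+\ell z^{2r}\partial_wH(\xi,1)\big).\tag{10}$$

*Proof.* Convexity of $H$ and $\partial_wH(y,0)=0$ imply $w\,\partial_wH\ge0$. Let $J=\operatorname{diag}(1,1,1,\ell z^{\ell-1})$. Away from the origin, $\nabla^2f$ is obtained from $J\nabla^2H\,J$ by adding

$$\ell(\ell-1)z^{\ell-2}\partial_wH+(q-1)z^{q-2}$$

to the last diagonal entry. This number is nonnegative, because $\ell$ is odd and $q$ is even. So $\nabla^2f$ is positive semidefinite, and it is bounded on bounded sets. Since $f$ is $C^1$, it is convex with a locally Lipschitz gradient. The other assertions follow from the positivity and homogeneity of $H$. □

### 3.2. Reduction to a Model

By (5) and (10), a magnified piece of the valley looks like the function $(\xi,\zeta)\mapsto Q(\xi)+\zeta$. We write $G(\xi)=(\nabla Q(\xi),1)$ for its gradient. For $D\in\mathbb R^4$, let $\bar D$ denote the first three coordinates and $D^{(4)}$ the last one.

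Call a pair $(\xi,D)$ *regular* if $D^{(4)}<0$ and there is $t^*>0$ such that $Q$ is $C^2$ near $\xi$ and near $\xi^+=\xi+t^*\bar D$, with

$$G(\xi^+)^TD=0,\qquad \bar D^T\nabla^2Q(\xi^+)\bar D>0.$$

By convexity $t^*$ is unique. By the implicit function theorem, the regular pairs form an open set on which $t^*$ and $T(\xi,D):=\xi^+$ are $C^1$. The map $T$ is the exact line search of the model.

For an iterate $x_k=(y_k,z_k)$ with $z_k>0$, define the *scaled state*

$$\xi_k=z_k^{-\ell}y_k,\qquad D_k=z_k^{1-q}d_k,$$

and put $G_k=G(\xi_k)$.

**Lemma 4.** *Let $Q$ be convex and Lipschitz continuous, let $K$ be a compact set of regular pairs, and let $0<\delta<1$. There are a valley function $f$ of either prescribed kind and numbers $\sigma,z_*>0$ such that Algorithm 1 has the following properties. The constants in $O(\cdot)$ depend only on $Q$ and $K$.*

(a) *If $0<z_k\le z_*$ and $(\xi_k,D_k)\in K$, then $0<z_{k+1}<z_k$ and*

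$$\begin{aligned}
&\xi_{k+1}=T(\xi_k,D_k)+O(\delta),\qquad G_{k+1}^TD_k=O(\delta),\\
&\beta^{\rm FR}_{k+1}=\frac{\|G_{k+1}\|^2}{\|G_k\|^2}+O(\delta),\qquad \beta^{\rm PRP}_{k+1}=\frac{G_{k+1}^T(G_{k+1}-G_k)}{\|G_k\|^2}+O(\delta),\\
&D_{k+1}=-G_{k+1}+\beta_{k+1}D_k+O\big(\delta(1+|\beta_{k+1}|)\big).
\end{aligned}\tag{11}$$

(b) *If $0<z_0\le z_*$ and $\xi_0$ is the first entry of a pair in $K$, then $D_0=-G_0+O(\delta)$.*

(c) *If $0<z_0\le z_*$ and all scaled states l[The reply was cut off at the length limit.]
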